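\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\KT}{\mathbf{KT}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\amin}{\alpha_{\min}}

\begin{document}

\title{A short proof of consistent model selection in multi-layer and dynamic stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Arts: the penalized Krichevsky--Trofimov (KT) estimator of the number of communities is strongly consistent in multi-layer and dynamic stochastic block models, with no prior bound on that number. Earlier proofs exclude underestimation through an asymptotic analysis of the profile likelihood. We replace that analysis by one explicit test, built on the pigeonhole principle and controlled by Markov's inequality. A single argument covers both models and both the dense and the sparse regime. It also requires less than the original theorem: the expected degree need only exceed a large constant, in one layer that separates the communities.
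\end{abstract}

\section{Introduction}

A large network is often summarized by sorting its nodes into groups that connect in the same way. The stochastic block model (SBM) \cite{HLL} is the standard probabilistic setting for this task. Before it can be fitted, one has to choose its order, that is, the number of groups.

One way to choose an order is to integrate the likelihood against the prior of Krichevsky and Trofimov \cite{KT} and to subtract a penalty. For hidden Markov models, this gives consistent estimators that need no upper bound on the order \cite{LN,GB}. Cerqueira and Leonardi \cite{CL} brought the method to a single SBM. Arts \cite{Arts} extended it to $T$ graphs on the same $n$ nodes, whose labels either are common to all the graphs (multi-layer SBM, or MLSBM) or evolve as Markov chains (dynamic SBM, or DynSBM \cite{MM}).

The difficult part of these works is to show that the order is not underestimated. Following Wang and Bickel \cite{WB}, they study the best labeling with too few communities. In \cite{Arts} this takes six lemmas. The edge counts are concentrated uniformly over labelings, and a compactness argument leads to an optimization problem over confusion matrices. Its solution is identified, by convexity, with a merger of two communities, and the loss caused by the merger is computed in each model. Sparse graphs require a further expansion of the entropy function. Recently, Cerqueira, Leonardi and Matias \cite{CLM} observed that the convexity used in \cite{WB,CL,Arts} does not hold in general, and they proved the required likelihood gap without it. Their proof, written for one graph, keeps the profile likelihood and treats the dense and sparse regimes as two cases.

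The aim of this article is to prove the theorem of \cite{Arts} without studying the best underfitted model at all. Suppose that there are $k_0$ communities, and take one node from each. Any labeling with fewer than $k_0$ labels gives the same label to two of these nodes, and so predicts that they connect alike to every other node. This prediction is false, and a bet against it wins at an exponential rate. Repeating the bet on disjoint groups of nodes gives a test that rejects all smaller models at once. The bet is exactly fair for every connectivity matrix of the smaller model, so that matrix never has to be estimated, optimized or discretized. No limit of the likelihood is taken, and the sparsity enters as a single factor in an exponent.

Several ingredients are borrowed. The uniform bound on the likelihood and its use against overestimation are classical \cite{KT,LN,GB,CL,Arts}; we only shorten their presentation. Controlling an integrated likelihood through a test goes back to Schwartz \cite{Schwartz}. It was applied to order estimation by Chambaz and Rousseau \cite{CR}, and to SBMs by van Waaij and Kleijn \cite{vWK}, who use likelihood ratio tests in a planted model with two given edge probabilities and constrained class sizes. Comparing paired binary outcomes is the idea of McNemar's test \cite{McN}, and products of factors $1+\delta(U-V)$ come from two-sample testing by betting \cite{SR}. Our contribution is the pigeonhole test of Lemma~\ref{lem:test} and the resulting proof.

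Section~\ref{sec:models} describes the models. Section~\ref{sec:est} defines the estimator and states the theorem. Section~\ref{sec:proof} deduces the theorem from three intermediate results, which are proved in the appendices. Since the estimator is unchanged, we refer to \cite{Arts} for simulations.

\section{Definition of the two models}\label{sec:models}

Write $[k]=\{1,\dots,k\}$. Graphs have node set $[n]$, are undirected and have no loops. For $y\in[k]^n$ and a symmetric matrix $Q\in[0,1]^{k\times k}$, let $\BB_{y,Q}$ be the law of a random graph $X$ whose edge indicators $X_{ij}=X_{ji}$, $i<j$, are independent Bernoulli variables with means $Q_{y_iy_j}$.

We observe $T$ graphs $\A=(A^1,\dots,A^T)$, with $T$ fixed. In a model with $k$ communities, node $i$ has a latent label $Z_i^t\in[k]$ in graph $t$, and we put $Z^t=(Z_1^t,\dots,Z_n^t)$. Given all the labels, the graphs are independent and $A^t$ has law $\BB_{Z^t,P^t}$.

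\paragraph{Multi-layer model}
The labels satisfy $Z^1=\dots=Z^T$ and are i.i.d.\ across nodes, with a law $\pi$ whose entries are positive. The parameter is $\theta=(\pi,P^1,\dots,P^T)$. There are $Tk(k+1)/2$ free connection probabilities.

\paragraph{Dynamic model}
The trajectories $(Z_i^1,\dots,Z_i^T)$ are i.i.d.\ Markov chains with transition matrix $\Pi$, and the diagonal entries $P_{aa}^t$ do not depend on $t$. The parameter is $\theta=(\Pi,P^1,\dots,P^T)$. There are $k+Tk(k-1)/2$ free connection probabilities. The chain that generates the data is irreducible, aperiodic and stationary.

\medskip
The data come from one of these models with $k_0$ communities, and $\PP$ and $\EE$ refer to their true law. For each $t$, the labels $Z_1^t,\dots,Z_n^t$ are then i.i.d.\ with a fixed law $\alpha$, which is the true $\pi$ or the stationary law of the true $\Pi$. In both cases $\amin=\min_a\alpha_a>0$.

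The true connectivity matrices are $P^{0,t}=\rho_n^tS^{0,t}$, where $S^{0,t}$ does not depend on $n$. The regime is \emph{dense} if $\rho_n^t=1$. It is \emph{sparse} if $\rho_n^t\to0$. In the DynSBM, $\rho_n^t$ is the same for all $t$.

\section{The penalized KT estimator and its consistency}\label{sec:est}

\subsection{Definition of the estimator}

We work under the standing assumption of \cite{Arts}.

\begin{ass}\label{ass}
For some $t_0\in[T]$, the columns of $S^{0,t_0}$ are pairwise distinct.
\end{ass}

Under the prior $\nu_k$, the vector $\pi$, or each row of $\Pi$, is $\operatorname{Dirichlet}(1/2,\dots,1/2)$, and each free connection probability is $\operatorname{Beta}(1/2,1/2)$. All these components are independent. For a collection of graphs $\x=(x^1,\dots,x^T)$, the integrated likelihoods of the MLSBM and of the DynSBM are, respectively,
\[
\KT_k(\x)=\int\PP_\theta(\A=\x)\,\nu_k(d\theta),\qquad
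\KT_k(\x\mid y)=\int\PP_\theta(\A=\x\mid Z^1=y)\,\nu_k(d\theta),\quad y\in[k]^n .
\]
Both are probability distributions in $\x$.

Fix $\epsilon>0$. After collecting terms, the two penalties of \cite[Eqs.~(4) and (6)]{Arts} read
\begin{equation}\label{eq:pen}
\pen(k)=\sum_{i=1}^{k-1}\bigl[(d_i+1+\epsilon)\log n+b_i\bigr],
\end{equation}
where
\begin{align*}
d_i&=\frac{i-1}{2}+\frac{Ti(i+1)}{2}, & b_i&=0 &&\text{in the MLSBM},\\
d_i&=\frac{i(i-1)}{2}+i+\frac{Ti(i-1)}{2}, & b_i&=\frac{i^2}{2}\log T &&\text{in the DynSBM}.
\end{align*}

\begin{definition}[Penalized KT estimator]
Let $K_k(\x)=\KT_k(\x)$ in the MLSBM and $K_k(\x)=\KT_k(\x\mid Z^1)$ in the DynSBM. The estimator is
\[
\hat k\in\underset{1\le k\le n}{\arg\max}\,\bigl\{\log K_k(\A)-\pen(k)\bigr\},
\]
with ties broken arbitrarily.
\end{definition}

In the DynSBM, a convention is needed when $Z^1\notin[k]^n$, which can happen only for $k<k_0$. We allow $K_k(\x)$ to be any function of $(\x,Z^1)$ in that case, provided that
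\begin{equation}\label{eq:conv}
0\le K_k(\x)\le\sum_{y\in[k]^n}\KT_k(\x\mid y).
\end{equation}
This covers the value zero, any relabeling of $Z^1$, and any average or maximum over initial configurations. Of course \eqref{eq:conv} also holds when $Z^1\in[k]^n$.

\subsection{The consistency theorem}

Write $S=S^{0,t_0}$. For $k_0\ge2$, and with $0/0=0$, let
\begin{equation}\label{eq:Delta}
\Delta=\min_{a<b}\,\max_{c}\,\frac{(S_{ac}-S_{bc})^2}{S_{ac}+S_{bc}},
\qquad
\lambda_0=\frac{640\log k_0}{\amin^2\,\Delta},
\end{equation}
where $a,b,c$ range over $[k_0]$. Assumption~\ref{ass} says exactly that $\Delta>0$. For $k_0=1$, let $\lambda_0=0$.

\begin{theorem}\label{thm}
Consider an MLSBM or a DynSBM with $k_0$ communities that satisfies Assumption~\ref{ass}. Suppose that $n\rho_n^{t_0}\ge\lambda_0$ for all large $n$. Then $\PP(\hat k\ne k_0)=O(n^{-1-\epsilon})$, and
\[
\hat k=k_0\quad\text{eventually almost surely as } n\to\infty.
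\]
In particular, this holds in the dense regime, and in the sparse regime with $n\rho_n^t=\Omega(\log n)$ for all $t$.
\end{theorem}

The last sentence is \cite[Theorem~1]{Arts}. The almost sure statement holds however the samples of different sizes are coupled.

\begin{remark}
We have not optimized $\lambda_0$, but some lower bound on the degree is necessary. Take $T=1$, two equally likely communities, and connection probabilities $a/n$ within and $b/n$ between them. If $0<(a-b)^2<2(a+b)$, this model is contiguous to an Erd\H{o}s--R\'enyi graph \cite{MNS}, so no estimator of the order is consistent for both.
\end{remark}

\begin{remark}
As in \cite{Arts}, the dynamic criterion involves the latent vector $Z^1$. To obtain a criterion that depends on the graphs alone, give the initial law of the chain its own $\operatorname{Dirichlet}(1/2,\dots,1/2)$ prior, drop the conditioning, and add $(i-1)/2$ to $d_i$. The proof below applies to this variant too, with one more factor in Appendix~\ref{app:bound}.
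\end{remark}

\section{Key results and proof of the consistency theorem}\label{sec:proof}

Both kinds of error are controlled by one inequality, Lemma~\ref{lem:change}, applied to two different sets. From now on, $n\ge\max(2,k_0)$.

\subsection{Uniform bound on the likelihood and change of measure}

\begin{prop}\label{prop:bound}
For each $k$ there is a constant $C_k$, depending only on $k$ and $T$, such that for all $n$, all $\x$, all $y\in[k]^n$ and every parameter $\theta$ with $k$ communities,
\begin{align*}
\PP_\theta(\A=\x)&\le C_k\,n^{d_k}\,\KT_k(\x) &&\text{in the MLSBM},\\
\PP_\theta(\A=\x\mid Z^1=y)&\le C_k\,n^{d_k}\,\KT_k(\x\mid y) &&\text{in the DynSBM}.
\end{align*}
\end{prop}

For a set $G$ of collections of graphs, write $K_k(G)=\sum_{\x\in G}K_k(\x)$. In the DynSBM this quantity depends on $Z^1$, which is the reason for the expectation below.

\begin{lemma}[Change of measure]\label{lem:change}
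For every $k\in[n]$ and every non-random set $G$,
\[
\PP(\hat k=k,\ \A\in G)\le C_{k_0}\,n^{d_{k_0}}\,e^{\pen(k_0)-\pen(k)}\,\EE[K_k(G)].
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:A}.

\subsection{Non-overestimation}

\begin{prop}\label{prop:over}
We have $\PP(\hat k>k_0)\le2C_{k_0}n^{-1-\epsilon}$.
\end{prop}

\begin{proof}
Let $k>k_0$. Then $K_k$ is a probability distribution, and \eqref{eq:pen} gives
\[
\pen(k)-\pen(k_0)\ge\bigl[d_{k_0}+(k-k_0)(1+\epsilon)\bigr]\log n .
\]
Lemma~\ref{lem:change}, with $G$ the whole space, yields $\PP(\hat k=k)\le C_{k_0}n^{-(k-k_0)(1+\epsilon)}$. Sum this geometric series, whose ratio is at most $1/2$.
\end{proof}

\subsection{Non-underestimation}

For $k<k_0$, the factor in front of $\EE[K_k(G)]$ in Lemma~\ref{lem:change} grows only polynomially in $n$. It is therefore enough to find a set that is typical for the true model and exponentially unlikely for every smaller one.

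\begin{lemma}[Pigeonhole test]\label{lem:test}
Under the hypotheses of Theorem~\ref{thm}, let $k_0\ge2$. For all large $n$ there is a non-random set $\mathcal G_n$ of graphs such that
\begin{itemize}
\item[(i)] $\BB_{y,Q}(\mathcal G_n)\le k_0^{-2n}$ for all $k<k_0$, all $y\in[k]^n$ and all symmetric $Q\in[0,1]^{k\times k}$;
\item[(ii)] $\PP(A^{t_0}\notin\mathcal G_n)\le k_0^{-n}+k_0\,e^{-2n\amin^2/9}$.
\end{itemize}
\end{lemma}

The set $\mathcal G_n$ is constructed in Appendix~\ref{app:test}.

\begin{prop}\label{prop:under}
Under the hypotheses of Theorem~\ref{thm}, $\PP(\hat k<k_0)=O(e^{-\eta n})$ for some $\eta>0$.
\end{prop}

\begin{proof}
We may assume $k_0\ge2$. Let $G=\{\x:x^{t_0}\in\mathcal G_n\}$ and $k<k_0$. Under $\KT_k$, and under each $\KT_k(\cdot\mid y)$, the law of graph $t_0$ is a mixture of the laws in Lemma~\ref{lem:test}(i). Each of these distributions thus gives $G$ mass at most $k_0^{-2n}$. Using \eqref{eq:conv} for the DynSBM, we get $K_k(G)\le k^nk_0^{-2n}\le k_0^{-n}$ in both models. By Lemma~\ref{lem:change} and $\pen(k)\ge0$,
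\[
\PP(\hat k<k_0)\le\PP(A^{t_0}\notin\mathcal G_n)+k_0\,C_{k_0}\,n^{d_{k_0}}e^{\pen(k_0)}\,k_0^{-n}.
\]
The first term is exponentially small by Lemma~\ref{lem:test}(ii). So is the second, because $e^{\pen(k_0)}$ is a constant times a fixed power of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Propositions~\ref{prop:over} and~\ref{prop:under} give $\PP(\hat k\ne k_0)=O(n^{-1-\epsilon})$. This is summable in $n$, and the Borel--Cantelli lemma concludes the proof.
\end{proof}

\appendices

\section{Proofs of the results on the KT distribution}\label{app:A}

\subsection{Proof of the uniform bound (Proposition~\ref{prop:bound})}\label{app:bound}

Set $0^0=1$. By Stirling's formula, for fixed $s>0$ the ratio of $\Gamma(N+s)$ to $(N/e)^N(N+1)^{s-1/2}$ tends to $\sqrt{2\pi}$. It therefore stays between two positive constants for all integers $N\ge0$. Let $D_h$ be the $\operatorname{Dirichlet}(1/2,\dots,1/2)$ law on probability vectors of length $h$. For nonnegative integers $N_1,\dots,N_h$ with sum $N$, and any probability vector $p$, it follows that
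\begin{align}
\int\prod_{a=1}^h q_a^{N_a}\,D_h(dq)
&=\frac{\Gamma(h/2)}{\Gamma(1/2)^h}\,\frac{\prod_a\Gamma(N_a+1/2)}{\Gamma(N+h/2)}\nonumber\\
&\ge\frac{c_h}{(N+1)^{(h-1)/2}}\,\frac{\prod_aN_a^{N_a}}{N^N}
\ \ge\ \frac{c_h}{(N+1)^{(h-1)/2}}\prod_{a=1}^hp_a^{N_a},\label{eq:dir}
\end{align}
where $c_h>0$ depends only on $h$. The last step holds because the empirical frequencies maximize a multinomial likelihood.

Now fix all the labels. The joint probability of these labels and of $\x$, conditional on $Z^1=y$ in the DynSBM, is a product of monomials $\prod_ap_a^{N_a}$, one for each independent component of the prior. Its integral against $\nu_k$ is the product of their integrals. By \eqref{eq:dir}, each monomial is at most its integral multiplied by a constant and by
\begin{itemize}
\item $n^{(k-1)/2}$, for $\pi$ or for each of the $k$ rows of $\Pi$, where $h=k$ and $N\le Tn$;
\item $n$, for each free connection probability, where $h=2$ and $N\le Tn^2$.
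\end{itemize}
With the numbers of free connection probabilities given in Section~\ref{sec:models}, the exponents of $n$ add up to $d_k$ in each model. Summing over the labels, with $Z^1=y$ held fixed in the DynSBM, proves the proposition. \hfill$\square$

\subsection{Proof of the change of measure (Lemma~\ref{lem:change})}

In the DynSBM, condition on $Z^1$ and take the expectation at the end. If $\hat k=k$ and $\A\in G$, then $\A$ belongs to
\[
H=\bigl\{\x\in G:\ K_{k_0}(\x)\le e^{\pen(k_0)-\pen(k)}K_k(\x)\bigr\}.
\]
By Proposition~\ref{prop:bound}, the probability that $\A\in H$ is at most
\[
C_{k_0}n^{d_{k_0}}K_{k_0}(H)\le C_{k_0}n^{d_{k_0}}e^{\pen(k_0)-\pen(k)}K_k(G),
\]
as claimed. \hfill$\square$

\section{Proof of the pigeonhole test (Lemma~\ref{lem:test})}\label{app:test}

Let $\rho=\rho_n^{t_0}$ and $m=\lceil\amin n/4\rceil$. Take $n$ so large that $n\rho\ge\lambda_0$ and $m\le\amin n/3$. For each pair $a<b$ in $[k_0]$, fix an index $c=c(a,b)$ that attains the maximum in \eqref{eq:Delta}, and put
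\[
\delta_{ab}=\frac{S_{ac}-S_{bc}}{4(S_{ac}+S_{bc})}\in\Bigl[-\frac14,\frac14\Bigr].
\]

\subsection{Construction of the test}

Call $z\in[k_0]^n$ \emph{balanced} if each label occurs in it at least $2m$ times. For each balanced $z$, fix $2mk_0$ distinct nodes $i(r,a)$ and $j(r,a)$, with $r\in[m]$ and $a\in[k_0]$, such that $z$ gives label $a$ to both $i(r,a)$ and $j(r,a)$. For a graph $X$, define the positive numbers
\[
W_r^{ab}=\prod_{s=1}^m\Bigl[1+\delta_{ab}\bigl(X_{i(r,a),\,j(s,c)}-X_{i(r,b),\,j(s,c)}\bigr)\Bigr],
\qquad
L_z=\prod_{r=1}^m\ \min_{a<b}W_r^{ab},
\]
where $c=c(a,b)$. Thus $W_r^{ab}$ is the gain from betting that the nodes $i(r,a)$ and $i(r,b)$ connect differently to community $c$. Let
\[
\mathcal G_n=\bigl\{X:\ L_z\ge k_0^{3n}\ \text{for some balanced } z\bigr\}.
\]
Every edge that appears in $L_z$ joins an $i$-node to a $j$-node, and so determines $r$ and $s$. Hence, whenever the edges of $X$ are independent, the $m$ factors of each $W_r^{ab}$ are independent, and so are the $m$ factors of $L_z$.

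\subsection{Proof of (i)}

Let $X$ have law $\BB_{y,Q}$, with $y\in[k]^n$ and $k<k_0$, and write $E$ for its expectation. Fix a balanced $z$ and $r\in[m]$. By the pigeonhole principle, $y$ gives the same label to two of the $k_0$ nodes $i(r,1),\dots,i(r,k_0)$, say to $i(r,a)$ and $i(r,b)$ with $a<b$. In each factor of $W_r^{ab}$ the two edges then have the same mean, so $E[W_r^{ab}]=1$.

Each factor of $L_z$ therefore has mean at most $1$, and $E[L_z]\le1$. Markov's inequality and a union bound over $z$ give
\[
\BB_{y,Q}(\mathcal G_n)\le k_0^{n}\,k_0^{-3n}=k_0^{-2n}.
\]

\subsection{Proof of (ii)}

Condition on $Z^{t_0}=z$ with $z$ balanced, so that $X=A^{t_0}$ has law $\BB_{z,\rho S}$, and write $E$ for this conditional expectation. A factor of $W_r^{ab}$ has the form $1+\delta(U-V)$, where $U$ and $V$ are Bernoulli variables with means $p=\rho S_{ac}$ and $q=\rho S_{bc}$, and $\delta=\delta_{ab}=(p-q)/(4(p+q))$. We have $(U-V)^2\le U+V$, and $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$. Therefore
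\[
E\Bigl[\frac1{1+\delta(U-V)}\Bigr]
\le1-\delta(p-q)+2\delta^2(p+q)
=1-\frac{(p-q)^2}{8(p+q)}
\le e^{-\rho\Delta/8}.
\]
By independence, $E[1/W_r^{ab}]\le e^{-m\rho\Delta/8}$. Bounding a maximum by a sum, we obtain
\[
E[1/L_z]\le\prod_{r=1}^m\sum_{a<b}E[1/W_r^{ab}]
\le k_0^{2m}\,e^{-m^2\rho\Delta/8}\le k_0^{-4n}.
\]
The last step uses $2m\le n$ and $m^2\rho\Delta/8\ge n\amin^2\lambda_0\Delta/128=5n\log k_0$. If $X\notin\mathcal G_n$, then $1/L_z>k_0^{-3n}$, so Markov's inequality gives
\[
\PP(A^{t_0}\notin\mathcal G_n\mid Z^{t_0}=z)\le k_0^{-n}.
\]

It remains to bound the probability that $Z^{t_0}$ is not balanced. The number $N_a$ of nodes with label $a$ is binomial with parameters $n$ and $\alpha_a$, and Hoeffding's inequality \cite{Hoeffding} states that $\PP(N_a\le n\alpha_a-nu)\le e^{-2nu^2}$ for $u>0$. Since $2m\le n\alpha_a-n\amin/3$, a union bound over $a$ shows that $Z^{t_0}$ fails to be balanced with probability at most $k_0e^{-2n\amin^2/9}$. This proves (ii). \hfill$\square$

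\end{document}
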